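# A Short Martingale Proof of the Bayesian Regret Bound for Thompson Sampling Attacks in Cognitive Radio Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—A primary user emulation attacker cannot see the outcome of its own attack, and learns from $\lambda$ of the other $K-1$ channels, chosen at random. Sheng and Wang stated that a Thompson sampling attacker has expected regret at most $\sqrt{2(K-1)T\log K/\lambda}$ over $T$ slots against the best channel in hindsight. In this article, we derive this bound, with the same constant, from Hoeffding's lemma and Jensen's inequality. The setting is Bayesian: there is one attacker, its updates are undiscounted, and the rewards are drawn in advance from its prior. The proof writes the regret as the mean of one of $K$ explicit martingales, selected by the optimal channel. It covers the Beta–Bernoulli algorithm and, with one added estimate, exact posterior sampling of the best channel in hindsight under any prior. We also show that a fixed discount factor below one causes linear regret.**

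***Index Terms*—Bayesian regret, cognitive radio, martingale, PU emulation attack, Thompson sampling.**

## I. Introduction

In a cognitive radio network, a secondary user (SU) transmits on a licensed channel only after sensing that no primary user (PU) is present. A PU emulation attacker exploits this rule by imitating a PU. The attacked channel then carries no SU traffic whether or not the attack mattered, so the attacker must learn from the channels it leaves alone. This is the main difficulty in the analysis: the more the attacker favors a channel, the less often it observes it.

Several works treat feedback of this kind. In [1], regret $5\sqrt{T\log K}$ is obtained when every action except the played one is observed. In [2], an exponential weights attacker with $\lambda$ random observations is shown to have regret of order $\sqrt{(K-1)T\log K/\lambda}$. In [3], the information ratio is introduced to bound the Bayesian regret of Thompson sampling (TS). In [4], that method is applied to random side observations, with the played arm also observed. In [5, Appendix C], the bound $\sqrt{2T\log K}$ is proved for TS when $\lambda=K-1$. This is the closest earlier proof, and the simplest we know of. In [6, Theorem 1], Sheng and Wang follow that argument and add a reduction from general $\lambda$ to $\lambda=K-1$.

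However, the proofs in [5] and [6] rest on the information ratio theorem and several facts about mutual information. They also treat the most probable channel separately, since it may be observed very rarely.

In this paper, we replace these steps with one cancellation. Let $p$ be the posterior probability that a channel is optimal, and let $q=\lambda/(K-1)$. TS observes this channel with probability $q(1-p)$, and the indicator of its optimality has variance $p(1-p)$. If that indicator is first centered and then importance weighted, its second moment is

$$\frac{p(1-p)}{q(1-p)}=\frac pq ,$$

which sums to $1/q$ over the channels. The contributions are as follows.

- We prove the Bayesian bound of [6, Theorem 1] for undiscounted Beta–Bernoulli TS, for all $1\le\lambda\le K-1$ at once and without information theory.
- We obtain the same bound under an arbitrary prior on the rewards when TS samples the best channel in hindsight. This is the form of TS analyzed in [5] and implicitly in the appendices of [6].
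- We show that the bound fails for every fixed discount factor $\gamma<1$.

Some ingredients are borrowed. Division by the observation probability $q(1-p)$ is used in [2]. Importance weights appear in the Bayesian analysis of TS in [7], by way of mirror descent. The optimality indicators are treated one arm at a time in [8]. Our maximal inequality is standard. What we add is the centered weight and the resulting direct proof.

Section II gives the model and Section III the strategies. Section IV presents the regret analysis. Section V compares it with earlier proofs and examines the assumptions, and Section VI concludes. The appendices prove the auxiliary statements.

## II. System Model and Problem Formulation

### A. System model

The channels are $\mathcal K=\{1,\dots,K\}$, where $K\ge2$. The reward $r_t(a)\in\{0,1\}$ equals one if channel $a$ is idle and sensed by an SU in slot $t\le T$. The *environment*, meaning all rewards and any parameters behind them, is drawn before the first slot. We consider two priors.

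- **Beta–Bernoulli model** [6, (7)–(8)]. The parameters $\theta_a\sim\mathrm{Beta}(\overline S_a,\overline F_a)$ are independent, with arbitrary $\overline S_a,\overline F_a>0$. Given $\theta$, all rewards are independent and $r_t(a)$ has mean $\theta_a$.
- **General model.** The rewards have any joint distribution, with arbitrary dependence across slots and channels.

In slot $t$, the attacker chooses a channel $I_t$. It then observes the rewards on a uniformly random $\lambda$-element subset $\mathcal J_t$ of $\mathcal K\setminus\{I_t\}$, where $1\le\lambda\le K-1$. We write $q=\lambda/(K-1)$.

The history $H_t$ lists the choices and observations before slot $t$, and $\mathbb P_t,\mathbb E_t$ denote conditioning on it. The attacker uses only $H_t$ and fresh randomness, so $(I_t,\mathcal J_t)$ is independent of the environment under $\mathbb P_t$. There are finitely many histories, so all random variables below are bounded.

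### B. Problem formulation

Let $I^*$ maximize $\sum_{t=1}^T r_t(a)$, with ties broken by a fixed rule. As in [6, (17)–(18)],

$$\mathrm{Regret}(T)=\sum_{t=1}^T\big[r_t(I^*)-r_t(I_t)\big]. \tag{1}$$

Expectations include the prior, as they do in the theorem of [3] on which [6] relies. Logarithms are natural.

## III. Online Attacking Strategy

Let $A$ be a channel determined by the environment. Following the principle of TS [9], we say that a strategy *matches* $A$ if

$$\mathbb P_t(I_t=a)=\mathbb P_t(A=a)=:p_t(a)\quad\text{for all } t \text{ and } a. \tag{2}$$

For such a strategy,

$$\mathbb P_t(a\in\mathcal J_t)=q\,(1-p_t(a)). \tag{3}$$

### A. Beta–Bernoulli model

Algorithm 1 is [6, Algorithm 2] with $\gamma=1$.

> **Algorithm 1** Beta–Bernoulli TS attacker
>
> Start with $S_a=\overline S_a$ and $F_a=\overline F_a$. In each slot $t$:
> 1. Draw independent samples from $\mathrm{Beta}(S_a,F_a)$, $a\in\mathcal K$, and attack the channel with the largest sample.
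> 2. Draw $\mathcal J_t$. For each $a\in\mathcal J_t$, add $r_t(a)$ to $S_a$ and $1-r_t(a)$ to $F_a$.

As a function of $\theta$, the likelihood of $H_t$ is proportional to $\prod_a\theta_a^{S_a-\overline S_a}(1-\theta_a)^{F_a-\overline F_a}$. The posterior is therefore the product of the laws $\mathrm{Beta}(S_a,F_a)$. Hence Algorithm 1 matches $A=\arg\max_a\theta_a$, and $r_t(1),\dots,r_t(K)$ are independent under $\mathbb P_t$.

### B. General model

*Hindsight TS* draws $I_t$ from the posterior law of $I^*$. By definition, it matches $A=I^*$.

## IV. Performance Analysis

Our tool is the usual exponential moment bound for a maximum [10, Sec. 2.5], with a variance term that may depend on the selected index. Related forms appear in [11]–[13].

**Proposition 1.** *Let $M_b,V_b$, $b\in\mathcal K$, be bounded random variables with $\mathbb E\exp(\eta M_b-\eta^2V_b/8)\le1$ for all $b$ and all $\eta>0$. If $v>0$ and a random index $B$ satisfies $\mathbb EV_B\le v$, then $\mathbb EM_B\le\sqrt{(v/2)\log K}$.*

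The two-line proof is in Appendix A. For a strategy matching $A$, define

$$w_t(a,b)=\frac{\mathbf 1[a\in\mathcal J_t]\,\big(\mathbf 1[a=b]-p_t(a)\big)}{q\,(1-p_t(a))}, \tag{4}$$

with $w_t(a,b)=0$ if $p_t(a)=1$, and put

$$X_t(b)=\sum_{a}w_t(a,b)\big(r_t(a)-\mathbb E_tr_t(a)\big),\qquad M_b=\sum_{t=1}^TX_t(b). \tag{5}$$

For fixed $b$, the $X_t(b)$ are martingale differences. At the random index $A$, the mean of $M_A$ is exactly the expected regret against $A$. Proposition 1 then gives the following two bounds.

**Lemma 1.** *Suppose that a strategy matches $A$ and that $r_t(1),\dots,r_t(K)$ are independent under $\mathbb P_t$ for every $t$. Then*

$$\mathbb E\sum_{t=1}^T\big[r_t(A)-r_t(I_t)\big]\le\sqrt{\frac{T\log K}{2q}}.$$

The proof is in Appendix B. Dropping independence costs a factor of two in the bound.

**Lemma 2.** *Under any prior, a strategy that matches $A$ satisfies*

$$\mathbb E\sum_{t=1}^T\big[r_t(A)-r_t(I_t)\big]\le\sqrt{\frac{2T\log K}{q}}.$$

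The proof is in Appendix C. We now obtain the main theorem.

**Theorem 1.** *Let $K\ge2$, $1\le\lambda\le K-1$ and $T\ge1$. The Bayesian bound*

$$\mathbb E[\mathrm{Regret}(T)]\le\sqrt{\frac{2(K-1)}{\lambda}\,T\log K} \tag{6}$$

*holds (a) for Algorithm 1 in the Beta–Bernoulli model, and (b) for hindsight TS in the general model.*

*Proof:* Part (b) is Lemma 2 with $A=I^*$.

For (a), let $A=\arg\max_a\theta_a$ and $N_b=\sum_t(r_t(b)-\theta_b)$. Hoeffding's lemma (Fact 1 in Appendix A), applied given $\theta$, yields $\mathbb Ee^{\eta N_b-\eta^2T/8}\le1$. Since $\mathbb Er_t(A)=\mathbb E\theta_A$ and $\theta_A\ge\theta_{I^*}$, Proposition 1 gives

$$\mathbb E\sum_t\big[r_t(I^*)-r_t(A)\big]\le\mathbb EN_{I^*}\le\sqrt{\frac{T\log K}{2}}.$$

Adding Lemma 1 and using $q\le1$, we get

$$\mathbb E[\mathrm{Regret}(T)]\le\Big(1+\frac1{\sqrt q}\Big)\sqrt{\frac{T\log K}{2}}\le\sqrt{\frac{2T\log K}{q}}. \tag{7}$$

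■

The middle expression in (7) is $(1+\sqrt q)/2$ times the bound of [6]. For Algorithm 1, the guarantee is thus strictly better whenever $\lambda<K-1$, and nearly halved when $\lambda$ is much smaller than $K$.

## V. Evaluation of the Analysis

The proof of Theorem 1 does not depend on this section.

### A. Comparison with earlier proofs

For $\lambda=K-1$, the argument of [5] and [6] splits the regret into two terms around the most probable channel. It bounds each by Pinsker's inequality, Cauchy–Schwarz, data processing and a decomposition of mutual information. It then invokes the information ratio theorem. Here, all channels and all $\lambda$ are treated alike, and the work consists of computing a mean and a second moment.

The direct argument also avoids two gaps in [6]. First, [6, Appendix B] uses (2) with $A=I^*$, whereas the Beta–Bernoulli algorithm matches $\arg\max_a\theta_a$. Theorem 1 covers both strategies with the benchmark (1).

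Second, the reduction to $\lambda=K-1$ uses [6, (30)], which treats mutual information as additive over independent rewards. This identity can fail. Take $K=3$, $T=1$, uniform priors, and ties broken toward the smallest index. Given $I^*=1$, each of $r_1(2)$ and $r_1(3)$ vanishes with probability $3/5$, but both vanish with probability $2/5$. Writing $\mathbb I$ for mutual information, we have

$$\mathbb I(I^*;r_1(2),r_1(3))-\mathbb I(I^*;r_1(2))-\mathbb I(I^*;r_1(3))=\mathbb I(r_1(2);r_1(3)\mid I^*)>0.$$

### B. Role of the assumptions

The statement of [6, Theorem 1] mentions neither the value of $\gamma$ nor the average over the prior. Its proof needs exact posterior sampling, and neither convention can simply be dropped.

*Discounting.* Consider the Beta–Bernoulli model with a fixed $\gamma<1$. The updates [6, (13)–(14)] multiply $S_a-\overline S_a$ and $F_a-\overline F_a$ by $\gamma$ and add $0$ or $1$, so these differences stay in $[0,1/(1-\gamma)]$. On this compact set, the probability of attacking any given channel is a positive continuous function of the parameters. It is therefore at least some $\varepsilon>0$ independent of $t$. Comparing with $\arg\max_a\theta_a$ gives

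$$\mathbb E[\mathrm{Regret}(T)]\ge\sum_t\mathbb E\big[\max_a\theta_a-\theta_{I_t}\big]\ge\varepsilon T\,\mathbb E\big[\max_a\theta_a-\min_a\theta_a\big].$$

The last expectation is positive, so (6) fails for large $T$.

*Averaging over the prior.* Fix $K=2$, $\theta=(0,1)$ and $T\ge2$. Take $\overline S_1=\overline F_2=n$ and $\overline F_1=\overline S_2=1$. As $n\to\infty$, Algorithm 1 attacks channel 1 in every slot with probability tending to one. Its expected regret at this $\theta$ tends to $T>\sqrt{2T\log2}$. Thus (6) cannot hold at every fixed $\theta$ for all prior parameters.

## VI. Conclusions and Future Work

We proved the Bayesian regret bound of Sheng and Wang for a single undiscounted TS attacker by applying an elementary maximal inequality to $K$ martingales. Centering the optimality indicator cancels the small probability of observing a favored channel, so no channel needs separate treatment. We have not determined whether (6) holds at every fixed $\theta$ under the uniform initialization. SUs that react to the attacks also lie outside our model.

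## Appendix A: Facts and Preparatory Results

**Fact 1** (Hoeffding's lemma [14]). *If $Z$ has mean zero and lies in an interval of length $L$, then $\mathbb Ee^{\eta Z}\le e^{\eta^2L^2/8}$ for every real $\eta$.*

*Proof of **Proposition 1**:* By Jensen's inequality,

$$e^{\eta\mathbb EM_B-\eta^2v/8}\le\mathbb Ee^{\eta M_B-\eta^2V_B/8}\le\sum_b\mathbb Ee^{\eta M_b-\eta^2V_b/8}\le K.$$

Hence $\mathbb EM_B\le(\log K)/\eta+\eta v/8$. Take $\eta=\sqrt{8(\log K)/v}$. ■

## Appendix B

*Proof of **Lemma 1**:* Let $v_t(b)=\sum_aw_t(a,b)^2$ and $V_b=\sum_tv_t(b)$.

*Mean.* Under $\mathbb P_t$, the set $\mathcal J_t$ is independent of $(A,r_t)$. By (3), averaging over $\mathcal J_t$ cancels the denominator in (4), so

$$\begin{aligned}
\mathbb E_tX_t(A)&=\sum_a\mathbb E_t\Big[\big(\mathbf 1[A=a]-p_t(a)\big)\big(r_t(a)-\mathbb E_tr_t(a)\big)\Big]\\
&=\mathbb E_tr_t(A)-\sum_ap_t(a)\,\mathbb E_tr_t(a)\\
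&=\mathbb E_t\big[r_t(A)-r_t(I_t)\big].
\end{aligned} \tag{8}$$

A channel with $p_t(a)=1$ contributes zero to both sides of the first equality. The last equality uses (2) and the independence of $I_t$ and $r_t$ under $\mathbb P_t$. Thus $\mathbb EM_A$ is the quantity to be bounded.

*Second moment.* By the independence of $\mathcal J_t$ and $A$ under $\mathbb P_t$,

$$\mathbb E_tv_t(A)=\sum_{a:\,p_t(a)<1}\frac{p_t(a)(1-p_t(a))}{q\,(1-p_t(a))}\le\frac1q. \tag{9}$$

*Exponential moment.* Fix $b$ and condition on $(H_t,\mathcal J_t)$. The weights become constants, and $r_t$ keeps its law under $\mathbb P_t$. The summands of $X_t(b)$ are then independent and centered, and lie in intervals of lengths $|w_t(a,b)|$. Fact 1 gives

$$\mathbb E\big[e^{\eta X_t(b)-\eta^2v_t(b)/8}\,\big|\,H_t,\mathcal J_t\big]\le1. \tag{10}$$

The weights vanish on unobserved channels, so $X_s(b)$ and $v_s(b)$ are functions of $H_t$ for $s<t$. Applying (10) successively for $t=T,\dots,1$ gives $\mathbb Ee^{\eta M_b-\eta^2V_b/8}\le1$. Proposition 1 with $B=A$ and $v=T/q$ completes the proof. ■

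## Appendix C

*Proof of **Lemma 2**:* Repeat Appendix B with $v_t(b)=\big(\sum_a|w_t(a,b)|\big)^2$. Identity (8) did not use independence between channels. Given $(H_t,\mathcal J_t)$, the whole sum $X_t(b)$ is centered and lies in an interval of length $\sqrt{v_t(b)}$, so Fact 1 again gives (10).

Only (9) needs replacing. From (4),

$$q\sqrt{v_t(A)}\le\mathbf 1[A\in\mathcal J_t]+\sum_{a:\,p_t(a)<1}p_t(a)\,\frac{\mathbf 1[a\in\mathcal J_t,\ A\ne a]}{1-p_t(a)}.$$

By (3) and the independence of $\mathcal J_t$ and $A$ under $\mathbb P_t$,

$$\mathbb P_t(A\in\mathcal J_t)\le q,\qquad\mathbb P_t(a\in\mathcal J_t,\ A\ne a)=q\,(1-p_t(a))^2.$$

The first indicator and each fraction therefore have $L^2(\mathbb P_t)$ norm at most $\sqrt q$. By the triangle inequality, $q\sqrt{\mathbb E_tv_t(A)}\le2\sqrt q$, that is, $\mathbb E_tv_t(A)\le4/q$. Proposition 1 with $B=A$ and $v=4T/q$ completes the proof. ■
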